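# Minimax Online Pricing for Service Systems with Reusable Resources and General Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm prices $c$ reusable units over $T$ periods. Demand and service times depend on the price in an unknown way, and customers queue when all units are busy. For a set $\mathcal P$ of $P$ prices and exponential service, Jia, Shi, and Shen obtained regret $\tilde O(\sqrt{PT})$ against policies restricted to individually stable prices. We determine the minimax rate against a linear programming bound on *all* policies. With the highest price scaled to one, this rate is $\Theta\big(\sqrt{\sigma cT\sum_{p\in\mathcal P}p^2}\big)$ for each price set, provided the horizon and the admissible range of loads are large enough. Here $\sigma$ bounds the ratio of the second to the first moment of the service time. The constants are absolute, and there is no logarithmic factor. The leading term of the upper bound holds for all service distributions with finite variance.

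**Keywords:** learning • pricing • reusable resources • multiserver queues • minimax regret

## 1. Introduction

Cloud platforms, rental fleets, and service centers sell time on equipment that returns to them after use. A price cut in such a business raises utilization, but the work it attracts can delay customers who pay more. When demand is unknown, congestion also delays information, because the firm learns what a customer needs only by serving that customer.

Jia et al. (2022a) formulated this learning problem and proved a square-root regret bound. We ask what the exact order of the regret is, and whether their restrictions on the benchmark and the service distribution are needed.

### 1.1. Brief Problem Statement

In each period the firm posts a price from a finite set. The price determines the rate of Poisson arrivals and the distribution of their service times. Customers are served in order of arrival by $c$ units and pay for the time they use. The firm knows neither the rates nor the distributions, and it maximizes the expected revenue collected by time $T$.

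### 1.2. Main Results and Contributions

We propose *batch optimistic load planning* (BOLP). Its guarantee strengthens theorem 1 of Jia et al. (2022a) in three ways.

a. *The exact rate for a given price set.* Let $\|\mathcal P\|^2=\sum_{p\in\mathcal P}p^2\le P$. Under exponential service, BOLP has regret $O(\|\mathcal P\|\sqrt{\sigma cT})$ plus a term independent of $T$ (Theorem 1). Theorem 2 gives a matching lower bound. The earlier proof gives $O(\sqrt{PT}\log T+P\sqrt T)$ with constants depending on the system; see equation (F.10) there. Besides removing the logarithm, our bound shows that the number of prices is not the right parameter. For example, $\|\mathcal P\|$ stays bounded for $\mathcal P=\{1,1/2,\dots,1/P\}$.

b. *An unrestricted benchmark.* We compete with every policy, including those that alternate between an overloaded and an underloaded price. This benchmark can exceed the earlier one by $\Omega(T)$. Demand need not be monotone in price.

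c. *General service times.* We require only a finite second moment. This answers the service-time part of a question in section 7.2 of Jia et al. (2022a). A sample-path balance of work replaces their coupling to steady state.

We also bound waiting times and price changes (Corollary 1). We have not optimized the additive term in Theorem 1, which can be large.

### 1.3. Literature Review

**1.3.1. Pricing and Learning with Reusable Resources.** Besbes et al. (2022) and Balseiro et al. (2023) analyze simple pricing rules under known demand. Jia et al. (2022b, c) extend batched learning to linear models and networks. We borrow the division into a warm-up phase and a batched learning phase from Jia et al. (2022a).

**1.3.2. Learning in Queues.** The closest recent result is by Chen et al. (2026). They obtain regret $O(\sqrt{PT}\log(PT))$ over $T$ regenerative cycles, with an $\Omega(\sqrt{PT})$ lower bound. Their birth–death model allows delay-sensitive customers, which ours does not. It requires known service rates and stability under every price. They also describe work by Zheng et al. (2025) that uses fluid duality for learning in a many-server queue, which we know only through that description. Yang et al. (2025) study learning against a fluid benchmark in two-sided queues. Qu and Varma (2026) quantify the congestion needed to approach a fluid bound under known demand.

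**1.3.3. Multiarmed Bandits.** Optimism under a capacity constraint comes from Babaioff et al. (2015), Agrawal and Devanur (2014), and Badanidiyuru et al. (2018). Their observations are bounded and immediate, and their bounds carry logarithms. Removing the logarithm by controlling the *expected* failure of optimism is due to Audibert and Bubeck (2009), and Lattimore (2015) tunes that method arm by arm. Arm-specific scales appear in Audibert et al. (2009) and Bubeck et al. (2019).

We also use truncation (Bubeck et al. 2013), the light lower tail of nonnegative sums (Maurer 2003), virtual queues (Neely 2010), and the change-of-measure method of Auer et al. (2002).

### 1.4. Structure of This Paper

Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. Complete proofs are in the appendices. Throughout, $C$ denotes an absolute constant that may change between occurrences.

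## 2. Problem Formulation

Scale prices so that $\mathcal P\subset(0,1]$ and $1\in\mathcal P$, and let $\underline p=\min\mathcal P$. Period $t$ is the interval $(t-1,t]$, and the system starts empty. While price $p$ is posted, customers arrive according to a Poisson process of rate $\lambda_p$. Their service times are independent copies of a positive random variable $S_p$.

Service is first come, first served. A customer who arrived under price $p$ and has service time $S$ pays $pS$ on completion, provided this happens by time $T$. The firm observes arrivals, service starts, and completions. The *queue* consists of the customers who have not started service. The *work* of a group of customers is the sum of their service times. The *load* of price $p$ is $a_p=\lambda_p\mathbb E S_p$.

**Assumption 1.** Constants $r\ge c$ and $\sigma>0$ are known such that

1. $a_p\le r$ for all $p$;
2. $\mathbb E S_p^2\le\sigma\,\mathbb E S_p<\infty$ for all $p$;
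3. $a_1\le c$.

These inequalities hold in the model of Jia et al. (2022a). Part 1 is their bound $r_{\max}$. Part 2 holds for exponential service with $\sigma=2/\min_p\mu_p$. Their assumption 2 gives $a_p/c\ge\min\{a_1/c,(a_1/c)^2\}$, so part 3 holds whenever some price is stable. Knowledge of $\sigma$ is not essential (Remark 1).

### 2.1. Relaxed Regret via a Linear Programming Benchmark

Let $J^\pi$ be the expected revenue of policy $\pi$. Let $J^*$ be its supremum over all nonanticipating policies that know the model. For $u\ge0$ with $u_1\le c$, define

$$
g(u)=\max\Big\{\sum_p p\,u_px_p:\ \sum_pu_px_p\le c,\ \sum_px_p=1,\ x\ge0\Big\},\tag{1}
$$

and put $g^*=g(a)\le c$.

**Proposition 1.** *If $x$ is a probability vector, $0\le y_p\le u_px_p$, and $\sum_py_p\le c$, then $\sum_ppy_p\le g(u)$. Consequently, $J^*\le Tg^*$.*

**Definition 1.** The regret and the relaxed regret of $\pi$ are

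$$
\mathrm{Regret}(\pi,T)=J^*-J^\pi,\qquad \overline{\mathrm{Regret}}(\pi,T)=Tg^*-J^\pi .
$$

The benchmark of Jia et al. (2022a) is $T\max\{pa_p:a_p\le(1-\varepsilon_T)c\}$, where $\varepsilon_T>0$ is a stability margin. It is at most $Tg^*$, so our relaxed regret bounds both of their regret measures. The gap can be linear. If $\mathcal P=\{1/2,1\}$, $a_1=c/10$, and $a_{1/2}=2c$, their benchmark is $cT/10$, whereas $Tg^*\ge cT/2$.

## 3. Online Learning and Pricing Algorithm: BOLP

### 3.1. Batch Optimistic Load Planning Algorithm

Fix weights $v_p\in[p,1]$, and write $\|v\|^2=\sum_pv_p^2$ and $\underline v=\min_pv_p$. The main choice is $v_p=p$. Set

$$
B_0=\max\Big\{\frac{r^2}{\sigma},\ \frac{\sigma (r/c)^4}{\underline v^{8}},\ \sigma c\log c\Big\},\qquad
d=\Big\lceil\frac1c\max\Big\{B_0,\frac{\sqrt{\sigma cT}}{\|v\|}\Big\}\Big\rceil,\qquad B=cd.\tag{2}
$$

A *batch* has $d$ periods, so $B$ is its service capacity. *Truncated work* counts a service time $S$ as $\min\{S,d\}$. Define

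$$
\bar a_p=\lambda_p\mathbb E\min\{S_p,d\},\qquad \tau=\max_p\frac{\mathbb E(S_p-d)^+}{\mathbb ES_p},
$$

so that $(1-\tau)a_p\le\bar a_p\le a_p$.

Let $W_p(n)$ be the truncated work arriving in the first $n$ batch periods in which $p$ is posted. With $\gamma_p=(\sigma v_p^2B^2)^{1/3}$, the *index* of $p$ is

$$
U_p(n)=\frac{W_p(n)+\big(\gamma_p^3W_p(n)\big)^{1/4}+\gamma_p}{n},\tag{3}
$$

capped at $c$ when $p=1$. It is evaluated only on the grid $n_{p,j}=2^j\lceil v_p^2B/r\rceil$, $j\ge0$. Let $X_m$ be the truncated work arriving in batch $m$.

**Algorithm 1** (BOLP; stop at time $T$)

1. **Warm-up phase.** Post the prices in succession, each price $p$ for $n_{p,0}$ periods, and group these periods into batches. Fill the last batch with price 1, and add 15 batches of price 1. Number the batches so that the last one is batch 0. Set $Z_1=0$, and $D_m=0$ for $m\le0$.
2. **Learning phase.** At the start of batch $m=1,2,\dots$:
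   - If $m\ge2$, let $Z_m$ be the projection of $Z_{m-1}-s_{m-1}+D_{m-16}$ onto $[0,B]$.
   - Let $\theta_m=Z_m/B$.
   - Set $U_{m,p}=U_p(n)$, where $n$ is the largest grid point not exceeding the number of postings of $p$ in batches up to $m-16$.
   - Set $U'_{m,p}=(1+v_p\mathbf 1\{v_p<\theta_m\})U_{m,p}$.
   - Find an optimal extreme point $x_m$ of (1) for $u=U'_m$. It uses at most two prices.
   - Post these prices in succession for $d$ periods in total. Round the length of the first block at random to an adjacent integer, so that price $p$ receives $dx_{m,p}$ periods in expectation.
   - Define $b_m=d\sum_px_{m,p}U_{m,p}$, $s_m=d\sum_px_{m,p}(U'_{m,p}-U_{m,p})$, and $D_m=X_m-b_m$.
3. **Recovery.** After each batch of either phase, check whether a customer in the queue has waited at least $14d$. If so, post price 1 until the end of the first period during which the queue is empty at some moment. Then begin the next batch. Recovery periods belong to no batch, and their data are not used.

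Because $v_1=1\ge\theta_m$, we have $U'_{m,1}\le c$, so the program is feasible. We call $b_m$ the *booked work*, $s_m$ the *reserve*, and $Z_m$ the *debt*. By construction,

$$
b_m+s_m\le B,\qquad s_m\le\theta_mb_m,\qquad\text{and hence}\qquad s_m\le\min\{Z_m,B/2\}.\tag{4}
$$

**Proposition 2.** *At the start of batch $m$, the firm knows the truncated service time of every customer from batches up to $m-16$. Hence BOLP can be implemented.*

The plans do not depend on when recoveries occur, so we may define batches beyond the horizon (Appendix B). Let $M=\lceil T/d\rceil+15$. Unless stated otherwise, $\sum_m$ runs over $1\le m\le M$.

**Proposition 3.** *Let $\eta_p=\sigma/(v_pB)$ and $\Delta_p=\sup_j(1-U_p(n_{p,j})/\bar a_p)^+$, with $\Delta_p=0$ if $\bar a_p=0$. For every price $p$,*

1. $\mathbb E\Delta_p\le C\eta_p$;
2. $\mathbb E\sum_mdx_{m,p}|U_{m,p}-\bar a_p|\le Cv_pB+5\eta_p(\bar a_p+c)\,\mathbb E\sum_mdx_{m,p}$;
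3. $\mathbb E\sum_mdx_{m,p}\big(\bar a_p-(1+v_p/4)U_{m,p}\big)^+\le Cv_p^2B$.

### 3.2. Comparison Against Existing Bandit Approaches

Take $v_p=p$. By Proposition 3, learning price $p$ misjudges about $pB$ units of work. In an ordinary bandit each unit would cost $p$, giving $B\|\mathcal P\|^2$ in total. In a queue, excess work from a cheap price can displace work that pays the highest price, so the direct estimate is the larger quantity $B\sum_pp$.

The debt addresses this difficulty. As it grows, the algorithm reserves capacity against the cheapest prices first. Each price is then charged for its errors at its own rate.

## 4. Performance Analysis of BOLP

Define

$$
\mathcal E=\|v\|^2B+\frac{\sigma cT}{B}+cT\tau.
$$

### 4.1. Bounds on Excess Work and Congestion

In this subsection we assume $\mathcal E\le cT/2$, since otherwise the regret bound is trivial.

**Proposition 4.** *There are random variables $o_m\ge0$, one for each batch of either phase, such that every set $I$ of consecutive batches satisfies*

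$$
\sum_{m\in I}X_m\le B|I|+8.5B+\sum_{m\in I}o_m.\tag{5}
$$

*Moreover, $\mathbb E\sum_{m\le M-15}o_m+\mathbb E\sum_m\theta_ms_m\le C\mathcal E$, where the first sum includes the warm-up.*

**Proposition 5.** *Let $K$ be the number of recoveries and $L$ the number of recovery periods within the horizon. Let $Q$ be the truncated work in the queue at time $T$. Then*

$$
B\,\mathbb EK+(c-\bar a_1)\,\mathbb EL+\mathbb EQ\le C\mathcal E.
$$

**Proof Sketch.** All units are busy while a customer waits. By (5), a wait of $14d$ therefore requires at least $B$ units of unplanned work. Different recoveries are charged to disjoint portions of that work. See Appendix C. ∎

### 4.2. Performance of BOLP

**Theorem 1.** *Under Assumption 1, for all $T\ge1$ and all weights $v_p\in[p,1]$,*

$$
\mathrm{Regret}(\mathrm{BOLP},T)\le\overline{\mathrm{Regret}}(\mathrm{BOLP},T)\le C\Big(\|v\|\sqrt{\sigma cT}+\|v\|^2B_0+cT\tau\Big).
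$$

*For exponential service times, the last term can be omitted. For any fixed instance, it is $o(\sqrt T)$ as $T\to\infty$.*

**Proof Sketch.** Proposition 3 bounds the loss from estimation. Proposition 4 bounds the loss from reserves. Proposition 5 bounds the losses from recoveries and unfinished customers. See Appendix D. ∎

The choice $v_p=p$ gives the leading term $\|\mathcal P\|\sqrt{\sigma cT}$. Under exponential service, the choice $v_p=1$ gives $C(\sqrt{\sigma cPT}+PB_0)$, where $B_0$ depends on neither the price set nor $T$.

**Remark 1.** Suppose the algorithm uses a value of $\sigma$ that is too small by a factor $\chi>1$. Each variance bound in the proofs is then multiplied by $\chi$, and the displayed bound holds with $C$ depending on $\chi$. Thus $O(\|\mathcal P\|\sqrt T)$ regret needs no prior knowledge of the service distributions.

**Corollary 1.** *BOLP has the following properties.*

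1. *If $a_1<c$, the expected number of periods containing an arrival who is still waiting $15d$ time units later, within the horizon, is at most $C\mathcal E/(c-a_1)$.*
2. *It changes the price at most $P+3\lceil T/d\rceil$ times.*
3. *For a fixed instance in which $pa_p$ has a unique maximizer $p^*$ and $a_{p^*}<c$, the expected number of price changes stays bounded as $T\to\infty$.*

## 5. A Matching Lower Bound

**Theorem 2.** *Suppose that $r\ge\max\{c,c/(3\underline p)\}$ and $cT\ge2\sigma\|\mathcal P\|^2/\underline p^2$. Take suprema over instances that satisfy Assumption 1, have exponential service, and have arrival rates nonincreasing in price. Every learning policy $\pi$ satisfies*

$$
\sup\overline{\mathrm{Regret}}(\pi,T)\ge\frac{\|\mathcal P\|\sqrt{\sigma cT}}{130},
$$

$$
\sup\mathrm{Regret}(\pi,T)\ge\frac{\sqrt{(\|\mathcal P\|^2-1)\sigma cT}}{128}-C\Big(\frac c{\underline p}+\sigma c\log\frac{cT}\sigma\Big).
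$$

**Proof Sketch.** We perturb the load of price $q$ by a fraction $\epsilon/q$. Detecting the perturbation takes about $\sigma q^2/\epsilon^2$ units of work, and missing it costs about $\epsilon cT$. See Appendix E. ∎

On this class, Theorems 1 and 2 determine the minimax relaxed regret up to absolute constants once $cT\ge2\|\mathcal P\|^2B_0^2/\sigma$, where $v_p=p$. If the second-highest price is at least $1/2$, then $\|\mathcal P\|^2\le5(\|\mathcal P\|^2-1)$. In that case the regret against $J^*$ has the same order for large $T$.

When $\mathcal P\subset[1/2,1]$ and $P\ge2$, the perturbed instances are stable at every price and satisfy assumption 2 of Jia et al. (2022a). So $\Theta(\sqrt{\sigma cPT})$ is the exact rate for such price sets within their model as well.

## 6. Conclusion

The cost of learning to price reusable resources is governed by the Euclidean norm of the price set. It can be attained against all policies without a steady-state analysis.

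Three questions remain. First, Theorem 2 lets low prices carry large loads, and the rate may be smaller when $r$ is far below $c/\underline p$. Second, our waiting-time guarantee is of order $\sqrt T$, and we do not determine the regret under a tighter limit. Third, we do not treat balking or reneging.

## Appendix A. Proofs of Section 2.1

**Proof of Proposition 1.** Program (1) is feasible because $u_1\le c$. By duality,

$$
g(u)=\min_{z\ge0}\Big\{cz+\max_pu_p(p-z)\Big\}.
$$

For $z\le1$, the inner maximum is at least $u_1(1-z)\ge0$. Hence

$$
\sum_ppy_p\le cz+\sum_p(p-z)^+u_px_p\le cz+\max_pu_p(p-z).
$$

For $z>1$, the expression in braces is at least $cz+u_1(1-z)\ge c\ge\sum_ppy_p$. This proves the first claim.

Given a policy, let $Tx_p$ be the expected number of periods at price $p$. Let $Ty_p$ be the expected work of the price-$p$ customers who finish by $T$. Then $y_p\le a_px_p$, $\sum_py_p\le c$, and $J^\pi=T\sum_ppy_p\le Tg^*$. ∎

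## Appendix B. Proofs of Section 3.1

**Proof of Proposition 2.** When batch $m-1$ starts, either a recovery has just ended or the check after batch $m-2$ was passed. In both cases every customer from batches up to $m-16$ has started service. At least $d$ time units pass before batch $m$ starts, and this reveals $\min\{S,d\}$ for each such customer. ∎

**The probability space.** Give each price an i.i.d. list of period inputs, each consisting of arrival epochs and service times. Batches consume these lists in order. Recovery periods use a separate list. All lists and rounding variables are independent. This defines every batch, including those beyond the horizon.

Let $\mathcal G_m$ be generated by the recovery list and by the inputs and rounding variables of batches up to $m$. Then $U_m,Z_m,x_m,s_m$ are $\mathcal G_{m-16}$-measurable. The starting time of batch $m$ is $\mathcal G_{m-1}$-measurable.

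We use two classical facts. Let $(\Sigma_n)_{n\ge0}$ be a random walk from zero whose i.i.d. increments have mean $-\epsilon<0$ and variance $\varsigma^2$. Then

$$
\sum_{n\ge1}\frac{\mathbb E\Sigma_n^+}{n}=\mathbb E\sup_{n\ge0}\Sigma_n\le\frac{\varsigma^2}{2\epsilon}.\tag{B.1}
$$

The identity is in Spitzer (1956), and the inequality is due to Kingman (1962). For the rest of this appendix, we fix a price and drop its subscript.

**Lemma B.1.** *Let $w=n\bar a$. Then $\operatorname{Var}W(n)\le\sigma w$. If $w>0$, then $\mathbb P(w-W(n)\ge y)\le e^{-y^2/(2\sigma w)}$ for $y\ge0$. For $\epsilon>0$,*

$$
\sum_{j\ge0}n_j\,\mathbb E\big(|W(n_j)/n_j-\bar a|-\epsilon\big)^+\le\frac{2\sigma\bar a}{\epsilon}.\tag{B.2}
$$

**Proof.** Let $\bar S=\min\{S,d\}$. The ratio $\mathbb E\bar S^2/\mathbb E\bar S$ is the average of $2y$ over $[0,d]$ with weight $\mathbb P(S>y)$. It is nondecreasing in $d$, and therefore at most $\sigma$. Since $W(n)$ is compound Poisson, the variance bound follows. For $z\ge0$,

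$$
\log\mathbb Ee^{z(w-W(n))}=n\lambda\,\mathbb E\big(e^{-z\bar S}-1+z\bar S\big)\le z^2\sigma w/2,
$$

which gives the tail bound.

Let $\phi(n)=\mathbb E(|W(n)/n-\bar a|-\epsilon)^+$. Applying (B.1) to both signs gives $\sum_n\phi(n)\le\sigma\bar a/\epsilon$. A sample mean is the average of its leave-one-out means, so $\phi$ is nonincreasing by Jensen's inequality. Thus $n_j\phi(n_j)\le2\sum_{n_j/2<n\le n_j}\phi(n)$, and (B.2) follows. ∎

**Proof of Proposition 3.** Put $\kappa=r/c$, $\beta(y)=(\gamma^3y)^{1/4}$, and $w^*=\sigma/\eta^2=\gamma^3/\sigma^2$. By (2),

$$
B\ge\sigma\kappa^4/v^8.\tag{B.3}
$$

Subadditivity and the arithmetic–geometric mean inequality give

$$
\beta(y+y')\le\beta(y)+y'/4+3\gamma/4\qquad(y,y'\ge0).\tag{B.4}
$$

The cap on the index of price 1 leaves $(\bar a-U)^+$ unchanged and does not increase $|U-\bar a|$. Parts 1 and 3 are trivial when $\bar a=0$.

*Part 1.* Write $W=W(n)$ and $w=n\bar a$. By (B.4),

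$$
(w-nU(n))^+\le\tfrac54\big(w-W-\tfrac45\beta(w)\big)^+.
$$

Integrate the tail bound of Lemma B.1, and use $\beta(w)^2/(\sigma w)=\sqrt{w^*/w}$. This gives

$$
\mathbb E\big(1-U(n)/\bar a\big)^+\le2\sqrt{\sigma/w}\,\exp\big(-\tfrac14\sqrt{w^*/w}\big).
$$

Hence $\mathbb E\Delta\le2\eta\sum_jz_je^{-z_j/4}$, where $z_j=\sqrt{w^*/(n_j\bar a)}$. The $z_j$ form a geometric sequence of ratio $1/\sqrt2$, so the sum is at most an absolute constant.

*Counting postings.* In parts 2 and 3, we may replace $dx_{m,p}$ by the realized number of postings, because the rounding is conditionally unbiased. Let $N(m)$ count the postings through batch $m$. Grid point $n_j$ is used only when $n_j\le N(m-16)<2n_j$. It is therefore used for at most $n_j+16d$ postings.

*Part 2.* Let $\alpha=\bar a+c\le2r$ and $\omega_j=n_j\alpha$. By (B.3), $\omega_j\ge v^2B/\kappa\ge\gamma$, so $\gamma\le\beta(\omega_j)$. Then (B.4) yields

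$$
n_j|U(n_j)-\bar a|\le2|W(n_j)-n_j\bar a|+3\beta(\omega_j).
$$

Set $\rho_j=\mathbb E(|U(n_j)-\bar a|-5\eta\alpha)^+$. It suffices to show that $\sum_j(n_j+16d)\rho_j\le CvB$.

First consider the $j$ with $\omega_j\le w^*$. Here $\sqrt{\sigma\omega_j}\le\beta(\omega_j)$, so $n_j\rho_j\le5\beta(\omega_j)$. Summing geometric series over these $j$ gives

$$
\sum n_j\rho_j\le C\beta(w^*)=CvB,\qquad
d\sum\rho_j\le Cd\,\frac{\beta(\omega_0)}{n_0}\le Cdr\Big(\frac{\sigma}{v^4B}\Big)^{1/4}\le CvB.
$$

The last step uses (B.3).

Next consider the $j$ with $\omega_j>w^*$. Here $\beta(\omega_j)\le\eta\omega_j$, so

$$
\rho_j\le2\,\mathbb E\big(|W(n_j)/n_j-\bar a|-\eta\alpha\big)^+.
$$

By (B.2), these $j$ contribute at most $4\sigma/\eta=4vB$ to $\sum n_j\rho_j$. They also satisfy $n_j>w^*/(2r)\ge d/2$ by (B.3), so $d\rho_j\le2n_j\rho_j$. This proves part 2.

*Part 3.* We have $(1+v/4)(1-v/5)\ge1$ and $U(n)\ge\min\{W(n)/n,\bar a\}$. Therefore

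$$
\big(\bar a-(1+v/4)U(n)\big)^+\le\tfrac54\big(|W(n)/n-\bar a|-v\bar a/5\big)^+.
$$

Also, $n_j+16d\le17\kappa n_j/v^2$. By (B.2), the total is at most $C\sigma\kappa/v^3$, which is at most $Cv^2B$ by (B.3). ∎

## Appendix C. Proofs of Section 4.1

The condition $\mathcal E\le cT/2$ implies $\|v\|^2B\le cT$, $\tau\le1/2$, and $dM\le17T$.

The geometric mean of the first two entries of $B_0$ is at least $r/\underline v^2$. Hence $B_0\ge c$ and $rn_{p,0}\le2v_p^2B$. The warm-up has at most $16d$ additional periods at price 1. If $T_W$ denotes the number of periods in its batches, then

$$
cT_W\le18\|v\|^2B,\qquad\mathbb E\sum_{m\le0}X_m\le18\|v\|^2B.\tag{C.1}
$$

**Proof of Proposition 4.**

*Overflow.* Put $o_m=X_m$ for $m\le0$, and $o_m=(Z_{m+15}-s_{m+15}+D_m-B)^+$ for $m\ge1$. For $m\ge1$, the debt recursion gives

$$
D_m\le s_{m+15}+Z_{m+16}-Z_{m+15}+o_m.
$$

Sum this over the learning batches in $I$. The debts telescope to at most $B$. By (4), replacing each $s_{m+15}$ by $s_m$ costs at most $15B/2$ in total. Since $X_m=b_m+D_m$ and $b_m+s_m\le B$, inequality (5) follows.

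*Error terms.* For $m\ge1$, define the noise, the mild underestimation, and the severe underestimation by

$$
\xi_m=X_m-d\sum_px_{m,p}\bar a_p,
$$

$$
e_m=\sum_pe_{m,p},\qquad e_{m,p}=dx_{m,p}\min\{(\bar a_p-U_{m,p})^+,\,v_pU_{m,p}/4\},
$$

$$
h_m=\sum_pdx_{m,p}\big(\bar a_p-(1+v_p/4)U_{m,p}\big)^+.
$$

Set all three to zero for $m\le0$. Then $D_m\le\xi_m+e_m+h_m$ and $\mathbb E[\xi_m\mid\mathcal G_{m-1}]=0$. Moreover, $e_m\le\sum_pe_{m,p}/v_p\le B/4$.

Part 3 of Proposition 3 gives $\mathbb E\sum_mh_m\le C\|v\|^2B$. Therefore

$$
\mathbb E\sum_mX_m\le\tfrac54BM+C\|v\|^2B\le CcT.\tag{C.2}
$$

Multiply part 2 of Proposition 3 by $v_p$ and sum over prices. Since $v_p\eta_p=\sigma/B$, (C.2) gives

$$
\mathbb E\sum_m\sum_pv_p\,dx_{m,p}|U_{m,p}-\bar a_p|\le C\mathcal E.\tag{C.3}
$$

The rounding adds at most $r^2/4\le\sigma B/4$ to the conditional variance of $X_m$. Lemma B.1 and (C.2) thus give $\mathbb E\sum_m\xi_m^2\le C\sigma cT$. By Cauchy–Schwarz, $e_m^2\le(B/4)\sum_pv_pe_{m,p}$. Combining these bounds,

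$$
\mathbb E\Gamma\le C\mathcal E,\qquad\text{where}\quad
\Gamma=\sum_m\Big(\frac{\xi_m^2+e_m^2}{B}+h_m+\sum_pv_pe_{m,p}\Big).\tag{C.4}
$$

*Drift.* Let $\Phi(z)$ equal $0$ for $z\le0$, $z^2/(2B)$ on $[0,B]$, and $z-B/2$ for $z\ge B$. This function is nondecreasing and 1-Lipschitz, and its derivative is $(1/B)$-Lipschitz. Since $s_m\le Z_m$,

$$
\Phi(Z_m-s_m)\le\Phi(Z_m)-\theta_ms_m/2.
$$

Note that $Z_m=s_m=0$ for $1\le m\le16$. For $m\ge16$ and $i=m-15$,

$$
\begin{aligned}
\Phi(Z_{m+1})+o_i&=\Phi(Z_m-s_m+D_i)\\
&\le\Phi(Z_m)-\frac{\theta_ms_m}2+\Phi'(Z_m-s_m)\xi_i+\theta_me_i+\frac{\xi_i^2+e_i^2}B+h_i.
\end{aligned}\tag{C.5}
$$

The coefficient of $\xi_i$ is $\mathcal G_{i-1}$-measurable, so that term has mean zero.

It remains to bound $\theta_me_i$. The debt recursion gives

$$
\theta_m\le\theta_i+\frac1B\sum_{k=i-15}^{i-1}(|\xi_k|+e_k+h_k).
$$

Multiply by $e_i$ and sum over $16\le m\le M$. Using $2yy'\le y^2+y'^2$ and $e_i\le B/4$, the last sum contributes at most $C\Gamma$.

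If $v_p<\theta_i$, then $e_{i,p}$ is at most one quarter of the contribution of $p$ to $s_i$. Otherwise, $\theta_ie_{i,p}\le v_pe_{i,p}$. Hence

$$
\theta_ie_i\le\theta_is_i/4+\sum_pv_pe_{i,p}.
$$

Summing (C.5) and taking expectations now yields

$$
\mathbb E\sum_{i=1}^{M-15}o_i+\frac14\,\mathbb E\sum_m\theta_ms_m\le C\,\mathbb E\Gamma.
$$

Together with (C.1) and (C.4), this proves the proposition. ∎

**Proof of Proposition 5.**

*Work balance.* Call the service that a customer receives after its first $d$ time units *overtime*. Let $O$ be the total overtime delivered by $T$. Because $a_p-\bar a_p\le2\tau\bar a_p$, bounds (C.1) and (C.2) and $\bar a_1\le c$ give $\mathbb EO\le CcT\tau$.

A *stretch* is a maximal time interval on which the queue is nonempty. Suppose a stretch begins at $u$ and contains $t$. All units are busy on $[u,t]$. The customers already in service at $u$ receive at most $cd=B$ units of service other than overtime. Hence

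$$
c(t-u)\le B+A(u,t)+O(u,t).\tag{C.6}
$$

Here $A(u,t)$ is the truncated work of customers who arrive in $[u,t]$ and start service by $t$, and $O(u,t)$ is the overtime delivered in $[u,t]$.

*Number of recoveries.* Let recovery $j$ start at time $t_j$ and have $L_j$ periods within the horizon. Let $u_j$ be the start of the stretch containing $t_j$. This stretch contains $[u_j,t_j+L_j-1]$, and different recoveries belong to different stretches. Among earlier recovery periods, the stretch can meet only the last period of recovery $j-1$.

Let $Y_j$ be the truncated work of that period, and put $y_j=(Y_j-\bar a_1)^2/(2B)$. For $j=1$, take $Y_1=y_1=0$. Since $\bar a_1\le B$, we have $Y_j\le1.5B+y_j$. Let $o^{(j)}$ be the sum of $o_m$ over the batches after recovery $j-1$ (from time zero if $j=1$) and before recovery $j$. Set

$$
R_j=o^{(j)}+y_j+O(u_j,t_j+L_j-1).
$$

Each recovery period has conditional variance at most $\sigma c$. Bounding $\sum_jy_j$ by the corresponding sum over all recovery periods gives $\mathbb E\sum_jy_j\le\sigma cT/(2B)$. By Proposition 4, therefore, $\mathbb E\sum_jR_j\le C\mathcal E$.

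For $t\in[u_j,t_j]$, the batches meeting $[u_j,t]$ have total length at most $t-u_j+2d$. By (5), the truncated work arriving in $[u_j,t]$ is at most

$$
c(t-u_j)+12B+o^{(j)}+y_j.\tag{C.7}
$$

At time $t_j$, some customer who arrived by $t_j-14d$ is still waiting. So $u_j\le t_j-14d$, and nobody who arrived after $t_j-14d$ has started service. Apply (C.6) at $t_j$ and (C.7) at $t_j-14d$. This gives $14B\le13B+R_j$, that is, $B\le R_j$. Hence $B\,\mathbb EK\le C\mathcal E$.

*Length of recoveries.* Let $V_j$ be the truncated work arriving in the $L_j$ periods of recovery $j$. Apply (C.6) at $t_j+L_j-1$ and (C.7) at $t_j$. This gives

$$
cL_j-V_j\le c+13B+R_j\le15R_j.
$$

Whether a period is a recovery period is known at its start, so $\mathbb E\sum_jV_j=\bar a_1\mathbb EL$. Hence $(c-\bar a_1)\mathbb EL\le C\mathcal E$.

*Final queue.* Let $H_t$ be the sum, over recovery periods up to $t$, of the period's truncated work minus $\bar a_1$. This is a martingale. By Doob's inequality, $H^*=\max_{t\le T}|H_t|$ satisfies $\mathbb EH^*\le2\sqrt{\sigma cT}\le\mathcal E$.

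If $Q>0$, let $u$ be the start of the stretch containing $T$. By (5), the truncated work arriving in $[u,T]$ is at most

$$
c(T-u)+10.5B+\sum_{m\le M-15}o_m+2H^*.
$$

This work equals $A(u,T)+Q$. Thus (C.6) gives

$$
Q\le11.5B+\sum_{m\le M-15}o_m+2H^*+O,
$$

and $\mathbb EQ\le C\mathcal E$. ∎

## Appendix D. Proofs of Section 4.2

**Proof of Theorem 1.** The first inequality follows from Proposition 1. We show that the relaxed regret is at most $C\mathcal E$. It never exceeds $cT$, so we may assume $\mathcal E\le cT/2$.

*Loss in learning batches.* Let $x^*$ solve (1) for $u=a$. Apply Proposition 1 with $u=U'_m$ and $y_p=x_p^*(1-\Delta_p)\bar a_p$. This gives

$$
(g^*-g(U'_m))^+\le\sum_pp\,x_p^*a_p(\tau+\Delta_p).
$$

By part 1 of Proposition 3, the right side has mean at most $c(\tau+C\sigma/B)$. Define

$$
\ell_m=(g^*-g(U'_m))^++\sum_pp\,x_{m,p}(U'_{m,p}-\bar a_p)^+.
$$

Then $\ell_m\ge0$ and $\ell_m\ge g^*-\sum_ppx_{m,p}\bar a_p$. A price contributes to the reserve only if $p\le v_p<\theta_m$. Therefore

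$$
d\ell_m\le d(g^*-g(U'_m))^++\theta_ms_m+\sum_pv_p\,dx_{m,p}|U_{m,p}-\bar a_p|.
$$

Proposition 4 and (C.3) give

$$
\mathbb E\sum_md\ell_m\le C\mathcal E.\tag{D.1}
$$

*Total regret.* Credit each arrival with its price times its truncated service time. The credit of customers who have not finished at $T$ is at most $Q+B$. Hence revenue is at least the total credit minus $Q+B$.

The conditional mean credit is $d\sum_ppx_{m,p}\bar a_p$ for a learning batch and $\bar a_1$ for a recovery period. Whether batch $m$ ends by $T$ is $\mathcal G_{m-1}$-measurable. Discard the credit of the warm-up and of any incomplete final batch. Since $g^*\le c$,

$$
Tg^*-J^{\mathrm{BOLP}}\le c(T_W+d)+\mathbb E\sum_md\ell_m+(c-\bar a_1)\mathbb EL+\mathbb EQ+B\le C\mathcal E,
$$

by (C.1), (D.1), and Proposition 5.

*Evaluating the bound.* Since $B_0\ge c$, the number $B$ lies between $\max\{B_0,\sqrt{\sigma cT}/\|v\|\}$ and twice this value. Thus

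$$
\mathcal E\le3\|v\|\sqrt{\sigma cT}+2\|v\|^2B_0+cT\tau.
$$

Exponential service times have means at most $\sigma/2$, so $\tau\le e^{-2d/\sigma}$. Because $d\ge\sigma\log c$,

$$
cT\tau\le Te^{-d/\sigma}\le\sigma T/d\le\|v\|\sqrt{\sigma cT}.
$$

For a fixed general instance, $d=\Theta(\sqrt T)$ and $d\,\mathbb E(S_p-d)^+\le\mathbb E[S_p^2\mathbf 1\{S_p>d\}]\to0$. Hence $cT\tau=o(\sqrt T)$. ∎

**Proof of Corollary 1.** Part 1 is trivial if $\mathcal E>cT/2$. Otherwise, consider a customer who arrives at $u$ and is still waiting at $u+15d\le T$. Some recovery period meets $[u,u+15d]$, since otherwise a batch would end in $[u+14d,u+15d)$ and trigger one. The number of affected periods is therefore at most $L+15dK$, and Proposition 5 applies.

For part 2, the warm-up batches contain at most $P$ internal changes. Apart from these, each batch accounts for at most one change at its start, one inside it, and one at the start of a following recovery.

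For part 3, assume $P\ge2$. We have $g^*=p^*a_{p^*}$. Let $\delta=\min_{p\ne p^*}(g^*-pa_p)>0$. Then $\ell_m\ge\delta(1-x_{m,p^*})$, so a batch that uses a single price other than $p^*$ has $\ell_m\ge\delta$.

If $x_m$ uses two prices, its capacity constraint is tight. In that case

$$
\ell_m/\underline p\ge c-\sum_px_{m,p}a_p\ge c-a_{p^*}-r\ell_m/\delta.
$$

So $\ell_m$ exceeds a positive constant independent of $T$ whenever $x_{m,p^*}<1$. Since $\mathcal E=O(d)$, inequality (D.1) shows that the expected number of such batches is bounded. The number of warm-up batches and $\mathbb EK$ are also bounded. Every price change occurs in or next to one of these batches or recoveries. ∎

## Appendix E. Proofs of Section 5

**Proof of Theorem 2.** Let $\Lambda=\|\mathcal P\|^2-1$. If $P=1$, the second bound is trivial and only the last step below is needed. So suppose that $P\ge2$.

*Instances.* Put $\epsilon=\frac18\sqrt{\sigma\Lambda/(cT)}$ and $\delta_p=\epsilon/p$. The condition on $T$ gives $\delta_p\le1/10$. All instances have $\lambda_p=c/(\sigma\min\{p,1/2\})$, and we set the loads through the exponential service means.

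In the base instance, $a_1=c/4$ and $a_p=(1-\delta_p)c/(4p)$ for $p<1$. For each price $q<1$, instance $q$ changes only $a_q$, to $(1+\delta_q)c/(4q)$. All service means are at most $\sigma/2$ and all loads are at most $r$, so Assumption 1 holds.

Use the reference value $cT/4$ in the base instance and $(1+\epsilon)cT/4$ in instance $q$. The former corresponds to always posting price 1. The latter corresponds to weight $q$ on price $q$ and weight $1-q$ on price 1. Both plans have load at most $0.525c$, so each reference value is at most $Tg^*$.

Let $N_p$ be the number of periods at price $p$, and let $G_p$ be the untruncated work arriving in them. Write $\mathbb E_0$ and $\mathbb E_q$ for expectations in the base instance and in instance $q$.

*Case 1: $\sum_{q<1}\mathbb E_0G_q\ge cT/16$.* In the base instance,

$$
J^\pi\le\frac{cT}4-\sum_{q<1}\frac{c\delta_q}4\mathbb E_0N_q\le\frac{cT}4-\epsilon\sum_{q<1}\mathbb E_0G_q\le\frac{cT}4-\frac{\epsilon cT}{16}.
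$$

*Case 2: $\sum_{q<1}\mathbb E_0G_q<cT/16$.* Some $q<1$ has $\mathbb E_0G_q\le cTq^2/(16\Lambda)$. Consider histories that record all arrival epochs and service times, period by period. The divergence of the base service law at $q$ from its alternative is at most $2\delta_q^2/(1-\delta_q)^2$. Also, $\lambda_q\mathbb E_0N_q\le8\mathbb E_0G_q/(\sigma(1-\delta_q))$. The chain rule gives

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_q)\le\frac{16\delta_q^2\,\mathbb E_0G_q}{\sigma(1-\delta_q)^3}\le\frac{22}{1024}.
$$

By Pinsker's inequality, the total variation distance is below $1/8$. Hence $\mathbb E_q\min\{G_q,cT\}\le3cT/16$.

The revenue from price $q$ is at most

$$
q\min\{G_q,cT\}\le\frac{qG_q}{1+\delta_q}+\epsilon\min\{G_q,cT\}.
$$

In instance $q$, the first term has mean $(c/4)\mathbb E_qN_q$, and every other price earns at most $(c/4)\mathbb E_qN_p$. Thus $J^\pi\le cT/4+3\epsilon cT/16$.

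In either case, $\pi$ falls short of the reference value in some instance by at least

$$
\frac{\epsilon cT}{16}=\frac{\sqrt{\Lambda\sigma cT}}{128}.\tag{E.1}
$$

*Comparison with $J^*$.* A clairvoyant firm can draw each period's price independently from the reference plan. It then collects the reference value, less at most the expected work of the customers present at $T$.

Under this policy, the amounts of work $Y_t$ arriving in the periods are i.i.d., with mean at most $0.525c$ and variance at most $\sigma c+c^2/\underline p$. Let $S_{\max}$ be the longest service time. The argument for (C.6), with $S_{\max}$ in place of $d$, bounds the work of the customers present at $T$ by

$$
2cS_{\max}+c+\max_{0\le n\le T}\sum_{t=T-n+1}^T(Y_t-c).
$$

By (B.1), the maximum has mean at most $C(\sigma+c/\underline p)$. The expected number of arrivals is at most $4cT/\sigma$, so $\mathbb ES_{\max}\le y+2cTe^{-2y/\sigma}$ for every $y\ge0$. This gives $\mathbb ES_{\max}\le C\sigma\log(cT/\sigma)$. Combining these estimates with (E.1) proves the second bound.

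*The highest price.* Finally, give every price the load $c$ and exponential service with mean $\sigma/2$. Then $g^*=c$. Under any policy, the total work $G$ is compound Poisson with mean $cT$ and variance $\sigma cT$. Its fourth central moment is $3(\sigma cT)^2+3\sigma^3cT\le6(\sigma cT)^2$.

Hölder's inequality gives $\mathbb E|G-cT|\ge\sqrt{\sigma cT/6}$. Revenue is at most $\min\{G,cT\}$, so the relaxed regret is at least $\frac12\mathbb E|G-cT|\ge\sqrt{\sigma cT}/5$. The first bound follows from this and (E.1), because $\max\{\sqrt\Lambda/128,\,1/5\}\ge\sqrt{1+\Lambda}/130$. ∎

When $\mathcal P\subset[1/2,1]$, the base instance and its alternatives have a common arrival rate and utilizations at most $0.55$. For $p<q$ they satisfy $a_p/c\ge0.9/(4q)\ge(a_q/c)^2$. This verifies the claim at the end of Section 5.

## References

Agrawal S, Devanur NR (2014) Bandits with concave rewards and convex knapsacks. *Proc. 15th ACM Conf. Econom. Comput.*

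Audibert JY, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. *Proc. 22nd Conf. Learn. Theory.*

Audibert JY, Munos R, Szepesvári C (2009) Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.* 410(19):1876–1902.

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1):48–77.

Babaioff M, Dughmi S, Kleinberg R, Slivkins A (2015) Dynamic pricing with limited supply. *ACM Trans. Econom. Comput.* 3(1).

Badanidiyuru A, Kleinberg R, Slivkins A (2018) Bandits with knapsacks. *J. ACM* 65(3):1–55.

Balseiro SR, Ma W, Zhang W (2023) Dynamic pricing for reusable resources: The power of two prices. arXiv:2308.13822.

Besbes O, Elmachtoub AN, Sun Y (2022) Static pricing: Universal guarantees for reusable resources. *Oper. Res.* 70(2):1143–1152.

Bubeck S, Cesa-Bianchi N, Lugosi G (2013) Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59(11):7711–7717.

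Bubeck S, Devanur NR, Huang Z, Niazadeh R (2019) Multi-scale online learning: Theory and applications to online auctions and pricing. *J. Machine Learn. Res.* 20.

Chen X, Hong G, Liu Y (2026) Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534.

Jia H, Shi C, Shen S (2022a) Online learning and pricing for service systems with reusable resources. *Oper. Res.*, doi:10.1287/opre.2022.2381.

Jia H, Shi C, Shen S (2022b) Online learning and pricing with reusable resources: Linear bandits with sub-exponential rewards. *Proc. 39th Internat. Conf. Machine Learn.*, 10135–10160.

Jia H, Shi C, Shen S (2022c) Online learning and pricing for network revenue management with reusable resources. *Adv. Neural Inform. Processing Systems* 35.

Kingman JFC (1962) Some inequalities for the queue GI/G/1. *Biometrika* 49:315–324.

Lattimore T (2015) The Pareto regret frontier for bandits. *Adv. Neural Inform. Processing Systems* 28.

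Maurer A (2003) A bound on the deviation probability for sums of non-negative random variables. *J. Inequalities Pure Appl. Math.* 4(1).

Neely MJ (2010) *Stochastic Network Optimization with Application to Communication and Queueing Systems* (Morgan & Claypool).

Qu T, Varma SM (2026) Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351.

Spitzer F (1956) A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82:323–339.

Yang Z, Varma SM, Ying L (2025) Near-optimal regret-queue length tradeoff in online learning for two-sided markets. arXiv:2510.14097.

Zheng et al. (2025), as cited in section 2 of Chen et al. (2026).
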